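\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Short Proof and a Correction of a Relative $\sin\Theta$ Theorem for Regular Hermitian Matrix Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benner, Liang, Miodragovi\'c and Truhar stated two relative perturbation bounds for the eigenspaces of a regular Hermitian matrix pair $A-\lambda B$ with arbitrary Jordan structure. We give a short proof of both bounds, with the same constants, based on one Stein equation and two finite geometric series. Besides their spectral assumptions, the proof uses three compatibility conditions, which hold automatically when $A$, $B$ and the perturbed matrix $\wt B$ are nonsingular. Examples of order two show that the original statement is false if any one of these conditions is omitted. We also prove a corrected version that needs only the original assumptions and coincides with the original statement in the nonsingular case.
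\end{abstract}

\section{Introduction}

Given Hermitian matrices $M$, $C$ and $K$, the quadratic eigenvalue problem (QEP) asks for the solutions $\lambda\in\mathbb C$, $x\ne0$ of
\begin{equation}\label{eq:qep}
(\lambda^2M+\lambda C+K)x=0.
\end{equation}
It describes, among other things, the vibrations of damped mechanical systems, and it is usually studied through a Hermitian linearization $A-\lambda B$; see \cite{TM}. This pair may have nonreal eigenvalues and nontrivial Jordan blocks.

Davis and Kahan \cite{DK} bounded the rotation of an eigenspace by estimating the solution of a Sylvester equation. Relative bounds of this kind were obtained by Li \cite{Li} for Hermitian matrices and by Ipsen \cite{Ip} for general matrices. Truhar and Miodragovi\'c \cite{TrM} treated definite pairs and hyperbolic QEPs. Benner, Liang, Miodragovi\'c and Truhar \cite[Theorem~3.1]{BLMT} then stated two bounds for regular Hermitian pairs, with explicit constants depending on the Jordan structure. Their theorem is the subject of this paper.

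The only proof we know is the one in \cite{BLMT}. It bounds the angle in terms of a matrix $X_2^HB\wt X_1$ by means of QR decompositions, and derives structured Sylvester equations for that matrix. An appendix then inverts their Kronecker product forms entry by entry, distinguishing eleven cases.

We work instead with the coordinates of the perturbed eigenspace in the unperturbed basis. These control the angle directly and satisfy a single Stein equation, which covers zero and infinite eigenvalues along with all others. Two finite geometric series then give all the constants. The ingredients are classical. Testing a residual against a left basis and dividing by the unperturbed matrix is in the spirit of \cite{DK,Ip}. The series \eqref{eq:series} is the known solution formula for a Sylvester equation with Jordan coefficients \cite{Ru,Ma}; see also \cite[(1.5)]{Bo}. No result of \cite{BLMT} is used in the proofs.

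The theorem cannot be proved exactly as printed, because it can fail when $A$, $B$ or the perturbed matrix $\wt B$ is singular. We therefore prove two statements, both under the assumptions (A1)--(A4) of \cite{BLMT}.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the two bounds unchanged, under three further conditions (B1)--(B3). These hold whenever $A$, $B$ and $\wt B$ are nonsingular, and also whenever the steps of the original proof are valid. None of them can be dropped.
\item Theorem~\ref{thm:general} needs no further condition. It replaces the Moore--Penrose inverses by other generalized inverses and enlarges one constant at the eigenvalue $\infty$.
\end{itemize}
The eigenspace bound for QEPs in \cite[Theorem~4.1]{BLMT}, where $M$ and $K$ are nonsingular, is not affected by the correction.

Section~\ref{sec:canon} recalls the canonical blocks. The two theorems are proved in Section~\ref{sec:pair} and applied to the QEP in Section~\ref{sec:qep}. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:concl} concludes.

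\medskip
\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\kappa_2(X)=\|X\|_2\|X^{-1}\|_2$, and $A^+$ for the Moore--Penrose inverse. For subspaces of equal dimension with orthogonal projectors $\Pi$ and $\wt\Pi$,
\[
\|\sin\Theta\|_F=\|(I-\Pi)\wt\Pi\|_F .
\]
Thus each canonical angle is counted once, as in the proof in \cite{BLMT}. The $m\times m$ matrices $F_m$ and $G_m$ have ones in the positions $i+j=m+1$ and $i+j=m$, respectively, and zeros elsewhere. Their product $S_m=F_mG_m$ is the lower shift, so $\|S_m\|_2\le1$ and $S_m^m=0$. We use the scaled Jordan blocks
\[
J_m(\lambda)=\lambda I+|\lambda|S_m\quad(\lambda\ne0),\qquad J_m(0)=S_m .
\]

\section{Canonical blocks of Hermitian pairs}\label{sec:canon}

We call a pair \emph{canonical} if it is a direct sum of blocks $(\Lambda,\Omega)$ of the following types, with $\alpha$ real and nonzero and $\beta$ nonreal:
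\begin{description}
\item[R1.] $\pm(F_m,G_m)$, with eigenvalue $\infty$;
\item[R2.] $\pm(G_m,F_m)$, with eigenvalue $0$;
\item[R3.] $\pm(\alpha F_m+|\alpha|G_m,\,F_m)$, with eigenvalue $\alpha$;
\item[R4.] $\left(\begin{bmatrix}0&\beta F_m+|\beta|G_m\\ \bar\beta F_m+|\beta|G_m&0\end{bmatrix},\,F_{2m}\right)$, with eigenvalues $\beta,\bar\beta$.
\end{description}
This is the canonical form of regular Hermitian pairs under congruence \cite[Theorem~6.1]{LR}, in the scaling of \cite{BLMT}. Its existence will be part of the hypotheses, so we need only the following facts, which are immediate from $F_m^2=I$ and $G_m=F_{m-1}\oplus0$.
\begin{itemize}
\item For type R1, $\Lambda$ is unitary and $\Lambda^{-1}\Omega=S_m$.
\item For types R2, R3 and R4, $\Omega$ is unitary and $\Omega^{-1}\Lambda$ equals $J_m(0)$, $J_m(\alpha)$ and $J_m(\bar\beta)\oplus J_m(\beta)$, respectively.
\item For every type, $\|\Omega\|_2\le1$ and $\Omega^3=\Omega$.
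\end{itemize}
We call $m$ the \emph{order} of the block.

\section{Eigenspace bounds for a Hermitian matrix pair}\label{sec:pair}

\subsection{Bound on the solution of a Stein equation}

We first recall the constants $\phi_i=\phi_i(\lambda,\lambda',n,n')$ of \cite{BLMT}, writing their geometric sums in expanded form. Here $n,n'\ge1$, $\lambda\in\mathbb C$, and $\lambda'\in\mathbb C\cup\{\infty\}$ with $\lambda'\notin\{0,\lambda,\bar\lambda\}$. Put
\[
\varphi_-(t,m)=\sum_{k=0}^{m-1}t^{-k},\qquad
\varphi_+(t,m)=t^{-m}+2\sum_{k=1}^{m-1}t^{-k}.
\]
If $\lambda\ne0$ and $\lambda'\ne\infty$, let $d=\min\{|\lambda'-\lambda|,|\lambda'-\bar\lambda|\}$, $\gamma=d/|\lambda|$, $\gamma'=d/|\lambda'|$, and
\begin{equation}\label{eq:phi-a}
\phi_1=\tbinom{n+n'-1}{n}\varphi_-(\gamma,n)\varphi_+(\gamma',n'),\qquad
\phi_2=\tbinom{n+n'-1}{n'}\varphi_-(\gamma',n')\varphi_+(\gamma,n).
\end{equation}
Otherwise let
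\begin{equation}\label{eq:phi-b}
\phi_1=1+\phi_2,\qquad
\phi_2=\begin{cases}
\sum_{k=1}^{n'-1}(2|\lambda|)^k,&\lambda\ne0,\ \lambda'=\infty,\\[2pt]
\min\{n,n'\}-1,&\lambda=0,\ \lambda'=\infty,\\[2pt]
\binom{n+n'-1}{n}\sum_{k=1}^{n-1}|\lambda'|^{-k},&\lambda=0,\ \lambda'\ne\infty.
\end{cases}
\end{equation}

\begin{lemma}\label{lem}
Let $J=J_n(\lambda)$. Let $L=J_{n'}(\lambda')^{-1}$ if $\lambda'\ne\infty$, and $L=S_{n'}$ if $\lambda'=\infty$. If $n'\times n$ matrices $Z,U,V$ satisfy
\begin{equation}\label{eq:stein}
Z-LZJ=-U+LVJ,
\end{equation}
then $\|Z\|_F\le\phi_1\|U\|_F+\phi_2\|V\|_F$.
\end{lemma}

\begin{proof}
Put $b=\binom{n+n'-2}{n-1}$. By Pascal's rule, $b$ does not exceed the binomial coefficients in \eqref{eq:phi-a} and \eqref{eq:phi-b}.

\emph{Case 1: $\lambda\ne0$ and $\lambda'\ne\infty$.} The maps $\mathcal S:Y\mapsto S_{n'}Y$ and $\mathcal T:Y\mapsto YS_n$ are commuting contractions in the Frobenius norm, and $\mathcal S^{n'}=\mathcal T^n=0$. With $\mathcal P=\lambda'+|\lambda'|\mathcal S$ and $\mathcal Q=\lambda+|\lambda|\mathcal T$, equation \eqref{eq:stein} multiplied by $L^{-1}$ reads $(\mathcal P-\mathcal Q)Z=-\mathcal PU+\mathcal QV$. The geometric series for the inverse terminates:
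\begin{equation}\label{eq:series}
(\mathcal P-\mathcal Q)^{-1}=\sum_{p=0}^{n'-1}\sum_{q=0}^{n-1}\binom{p+q}{p}
\frac{(-|\lambda'|)^p\,|\lambda|^q}{(\lambda'-\lambda)^{p+q+1}}\,\mathcal S^p\mathcal T^q .
\end{equation}
The coefficient of $\mathcal S^p\mathcal T^q$ has modulus at most $b\,d^{-1}(\gamma')^{-p}\gamma^{-q}$. The operator norm of $\mathcal S^p\mathcal P$ is at most $2|\lambda'|$, and at most $|\lambda'|$ when $p=n'-1$. Hence
\[
\|(\mathcal P-\mathcal Q)^{-1}\mathcal P\|
\le b\sum_{q=0}^{n-1}\gamma^{-q}\Bigl((\gamma')^{-n'}+2\sum_{p=0}^{n'-2}(\gamma')^{-p-1}\Bigr)\le\phi_1 .
\]
Exchanging the roles of $\mathcal P$ and $\mathcal Q$ gives $\|(\mathcal P-\mathcal Q)^{-1}\mathcal Q\|\le\phi_2$.

\emph{Case 2: $\lambda=0$ or $\lambda'=\infty$.} Now $J$ or $L$ is nilpotent, and iterating \eqref{eq:stein} gives the finite sum
\[
Z=-U+\sum_{k\ge1}L^k(V-U)J^k .
\]
Since $\phi_1=1+\phi_2$, it suffices to show that $\sum_{k\ge1}\|L^k\|_2\|J^k\|_2\le\phi_2$. For $\lambda'=\infty$ this follows from $\|J_n(\lambda)\|_2\le2|\lambda|$ ($\lambda\ne0$), $\|S_m\|_2\le1$ and $S_m^m=0$. For $\lambda=0$ and $\lambda'\ne\infty$, only the terms with $k\le n-1$ remain. For these $\|J^k\|_2\le1$, and the binomial series gives
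\[
\|L^k\|_2\le|\lambda'|^{-k}\sum_{p=0}^{n'-1}\binom{k+p-1}{p}
=|\lambda'|^{-k}\binom{k+n'-1}{n'-1}\le b\,|\lambda'|^{-k}.\qedhere
\]
\end{proof}

\subsection{The main result}

Let $(A,B)$ and $(\wt A,\wt B)=(A+\delta A,B+\delta B)$ be Hermitian pairs. Let $X=[X_1\ X_2]$ and $\wt X=[\wt X_1\ \wt X_2]$ be nonsingular, with $X_1$ and $\wt X_1$ of the same size. The assumptions of \cite{BLMT} are as follows.
\begin{description}
\item[(A1)] Neither $\det(A-\lambda B)$ nor $\det(\wt A-\lambda\wt B)$ vanishes identically.
\item[(A2)] Conformally with the partitions,
\begin{align*}
X^HAX&=\Lambda=\Lambda_1\oplus\Lambda_2,& X^HBX&=\Omega=\Omega_1\oplus\Omega_2,\\
\wt X^H\wt A\wt X&=\wt\Lambda=\wt\Lambda_1\oplus\wt\Lambda_2,&
\wt X^H\wt B\wt X&=\wt\Omega=\wt\Omega_1\oplus\wt\Omega_2,
\end{align*}
where the pairs $(\Lambda_i,\Omega_i)$ and $(\wt\Lambda_i,\wt\Omega_i)$ are canonical. Call their spectra $\sigma_i$ and $\wt\sigma_i$.
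\item[(A3)] The sets $\sigma_1\cup\wt\sigma_1$ and $\sigma_2\cup\wt\sigma_2$ are disjoint.
\item[(A4)] $\infty\notin\sigma_1\cup\wt\sigma_1$ and $0\notin\sigma_2\cup\wt\sigma_2$.
\end{description}
We write $\Theta=\Theta(\spn X_1,\spn\wt X_1)$ and
\[
\phi_i^{\max}=\max\phi_i(\lambda,\lambda',n,n'),\qquad i=1,2.
\]
Here $(\lambda,n)$ runs over the eigenvalues and orders of the blocks of $(\wt\Lambda_1,\wt\Omega_1)$, and $(\lambda',n')$ over those of $(\Lambda_2,\Omega_2)$. The spectra are closed under conjugation, so (A3) and (A4) give $\lambda'\notin\{0,\lambda,\bar\lambda\}$. It does not matter which eigenvalue of an R4 block is used. Assigning such a block the size $2m$ instead of $m$ could only increase the constants, so that reading of \cite{BLMT} is covered too.

Put $E=X_2^H\delta A\wt X_1$ and $D=X_2^H\delta B\wt X_1$. The compatibility conditions are
\begin{description}
\item[(B1)] $E=X_2^HAA^+\delta A\wt X_1$;
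\item[(B2)] $D=X_2^HBB^+\delta B\wt X_1$;
\item[(B3)] $D=X_2^H\delta B\wt B^+\wt B\wt X_1$.
\end{description}
They hold, respectively, if $A$, $B$ or $\wt B$ is nonsingular, or more generally if the nullspace of that matrix is contained in the nullspace of its perturbation.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}, {\rm(B1)} and {\rm(B2)}. Then
\begin{equation}\label{eq:bound1}
\|\sin\Theta\|_F\le\kappa_2(X)\kappa_2(\wt X)\bigl(\phi_1^{\max}\|A^+\delta A\|_F+\phi_2^{\max}\|B^+\delta B\|_F\bigr).
\end{equation}
If {\rm(B3)} holds as well, then
\begin{equation}\label{eq:bound2}
\|\sin\Theta\|_F\le\phi_1^{\max}\kappa_2(X)\kappa_2(\wt X)\|A^+\delta A\|_F
+\phi_2^{\max}\|X\|_2^2\|\wt X^{-1}\|_2^2\|\wt B^+\delta B\|_F .
\end{equation}
\end{theorem}

\begin{proof}
Let $W=[0\ \ I]X^{-1}$ be the block row of $X^{-1}$ corresponding to $X_2$, and put $Z=W\wt X_1$. The columns of $\wt X_1-X_2Z$ lie in $\spn X_1$. So, with $\Pi$ the orthogonal projector onto that space,
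\begin{equation}\label{eq:angle}
\|\sin\Theta\|_F=\|(I-\Pi)X_2Z\wt X_1^+\|_F\le\|X\|_2\|\wt X^{-1}\|_2\|Z\|_F .
\end{equation}

By (A4) we may define $J=\wt\Omega_1^{-1}\wt\Lambda_1$ and $L=\Lambda_2^{-1}\Omega_2$. By (A2),
\[
X_2^HA=\Lambda_2W,\qquad X_2^HB=\Omega_2W,\qquad \wt A\wt X_1=\wt B\wt X_1J .
\]
Multiplying the last identity by $X_2^H$ gives
\begin{equation}\label{eq:key}
\Lambda_2Z+E=(\Omega_2Z+D)J .
\end{equation}
Thus $Z-LZJ=-U+LVJ$ whenever $\Lambda_2U=E$ and $\Omega_2V=D$. By Section~\ref{sec:canon}, $L$ and $J$ are direct sums of matrices of the kind treated in Lemma~\ref{lem}. We apply the lemma to each block of $Z$ and add by Minkowski's inequality:
\begin{equation}\label{eq:Z}
\|Z\|_F\le\phi_1^{\max}\|U\|_F+\phi_2^{\max}\|V\|_F .
\end{equation}

By (B1) and (B2) we may take $U=WA^+\delta A\wt X_1$ and $V=WB^+\delta B\wt X_1$. As $\|W\|_2\le\|X^{-1}\|_2$, \eqref{eq:angle} and \eqref{eq:Z} give \eqref{eq:bound1}.

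Since $\Omega_2^2D=\Omega_2^3V=D$, we may also use $\Omega_2D$ in place of $V$. By (B3) and $\wt B\wt X_1=\wt X^{-H}\left[\begin{smallmatrix}\wt\Omega_1\\0\end{smallmatrix}\right]$,
\begin{equation}\label{eq:D}
\|\Omega_2D\|_F\le\|D\|_F=\|X_2^H(\wt B^+\delta B)^H\wt B\wt X_1\|_F
\le\|X\|_2\|\wt X^{-1}\|_2\|\wt B^+\delta B\|_F .
\end{equation}
This gives \eqref{eq:bound2}.
\end{proof}

\begin{remark}
In \cite[Theorem~3.1]{BLMT}, \eqref{eq:bound2} is asserted under (A1)--(A4) alone, and \eqref{eq:bound1} when in addition $B$ is nonsingular. The proof given there uses three facts: that $A^+AX_2=X_2$, that $BX_2$ has full column rank, and, for \eqref{eq:bound2}, that $\wt B^+\wt B\wt X_1=\wt X_1$. None of them follows from (A1)--(A4). The first implies (B1) and the third implies (B3). By (A4), the second means that $B$ is nonsingular, which implies (B2). So Theorem~\ref{thm:main} covers every case in which those steps are valid.
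\end{remark}

\begin{remark}
The proof allows the binomial coefficients in \eqref{eq:phi-a} and \eqref{eq:phi-b} to be replaced by $\binom{n+n'-2}{n-1}$. In \eqref{eq:phi-a} this divides $\phi_1$ by $(n+n'-1)/n$ and $\phi_2$ by $(n+n'-1)/n'$.
\end{remark}

\subsection{Arbitrary singular coefficients}

Two changes remove the need for (B1)--(B3). First, take the pseudo-inverses in the canonical coordinates:
\[
A^-=X\Lambda^+X^H,\qquad \wt B^-=\wt X\wt\Omega^+\wt X^H .
\]
For nonsingular $A$ and $\wt B$ these are the ordinary inverses. Second, define $\widehat\phi_2^{\,\max}$ like $\phi_2^{\max}$, but with $\phi_2(\lambda,\infty,n,n'+1)$ in place of $\phi_2(\lambda,\infty,n,n')$. For nonsingular $B$ this changes nothing.

\begin{theorem}\label{thm:general}
Assume only {\rm(A1)--(A4)}. Then
\[
\|\sin\Theta\|_F\le\phi_1^{\max}\kappa_2(X)\kappa_2(\wt X)\|A^-\delta A\|_F
+\widehat\phi_2^{\,\max}\|X\|_2^2\|\wt X^{-1}\|_2^2\|\wt B^-\delta B\|_F .
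\]
If $B$ is nonsingular, then also
\[
\|\sin\Theta\|_F\le\kappa_2(X)\kappa_2(\wt X)\bigl(\phi_1^{\max}\|A^-\delta A\|_F+\phi_2^{\max}\|B^{-1}\delta B\|_F\bigr).
\]
\end{theorem}

\begin{proof}
The derivations of \eqref{eq:angle}--\eqref{eq:Z} used only (A1)--(A4). Since $WA^-=\Lambda_2^{-1}X_2^H$, the matrix $U=WA^-\delta A\wt X_1$ satisfies $\Lambda_2U=E$. Together with $V=WB^{-1}\delta B\wt X_1$, this gives the second bound.

For the first bound, note that $\wt B^-$ is Hermitian and $\wt B^-\wt B\wt X_1=\wt X_1$. So \eqref{eq:D} holds with $\wt B^-$ in place of $\wt B^+$. Replace each R1 block of $\Omega_2$ by the corresponding block of $\Lambda_2$. This produces a unitary matrix $\Gamma$, and we put $V=\Gamma^{-1}D$. Then $\|V\|_F=\|D\|_F$, and \eqref{eq:key} becomes
\[
Z-LZJ=-U+\Lambda_2^{-1}\Gamma VJ .
\]
Blocks with $\lambda'\ne\infty$ satisfy \eqref{eq:stein} as before. A block $Z_0$ with $\lambda'=\infty$ satisfies $Z_0-S_{n'}Z_0J_0=-U_0+V_0J_0$, where $J_0=J_n(\lambda)$. Hence $Z_0=\sum_{k=0}^{n'-1}S_{n'}^k(-U_0+V_0J_0)J_0^k$, and
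\[
\|Z_0\|_F\le\|U_0\|_F\sum_{k=0}^{n'-1}\|J_0^k\|_2+\|V_0\|_F\sum_{k=1}^{n'}\|J_0^k\|_2 .
\]
As in Case~2 of Lemma~\ref{lem}, the two sums are at most $\phi_1(\lambda,\infty,n,n')$ and $\phi_2(\lambda,\infty,n,n'+1)$. Thus \eqref{eq:Z} holds with $\widehat\phi_2^{\,\max}$ in place of $\phi_2^{\max}$, and \eqref{eq:angle} completes the proof.
\end{proof}

\section{Eigenspace bound for a Hermitian QEP}\label{sec:qep}

Let $M$ and $K$ in \eqref{eq:qep} be nonsingular, and let $\delta M,\delta C,\delta K$ be Hermitian perturbations. Consider the linearization
\[
A=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad B=\begin{bmatrix}C&M\\M&0\end{bmatrix},
\]
and form $(\wt A,\wt B)$ in the same way from the perturbed coefficients. We recover \cite[Theorem~4.1]{BLMT}.

\begin{theorem}
If $M$ and $K$ are nonsingular and the two linearizations satisfy {\rm(A1)--(A4)}, then
\[
\|\sin\Theta\|_F\le\kappa_2(X)\kappa_2(\wt X)\bigl(\phi_1^{\max}\delta a_F+\phi_2^{\max}\delta b_F\bigr),
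\]
where
\begin{align*}
\delta a_F&=\bigl(\|K^{-1}\delta K\|_F^2+\|M^{-1}\delta M\|_F^2\bigr)^{1/2},\\
\delta b_F&=\bigl(2\|M^{-1}\delta M\|_F^2+\|M^{-1}\delta C-M^{-1}CM^{-1}\delta M\|_F^2\bigr)^{1/2}.
\end{align*}
\end{theorem}

\begin{proof}
Both $A$ and $B$ are nonsingular, so \eqref{eq:bound1} applies. Moreover, $A^{-1}\delta A=K^{-1}\delta K\oplus M^{-1}\delta M$ and
\[
B^{-1}\delta B=\begin{bmatrix}M^{-1}\delta M&0\\ M^{-1}\delta C-M^{-1}CM^{-1}\delta M&M^{-1}\delta M\end{bmatrix}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

In each example $\varepsilon>0$ is small, and $X_1$ and $\wt X_1$ are eigenvectors for the eigenvalues of smaller modulus. The eigenvalues listed show that (A1)--(A4) hold once the eigenvectors are suitably scaled. Exactly one of $A$, $B$, $\wt B$ is singular, so two of the conditions (B1)--(B3) hold automatically. We write $e_1=(1,0)^T$.

\begin{example}[(B1) cannot be dropped]
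Let
\[
A=\diag(0,1),\qquad \wt A=\diag(\varepsilon,1),\qquad B=\wt B=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
\]
The eigenvalues of $(A,B)$ are $0$ and $2$, and those of $(\wt A,\wt B)$ are close to these. Since $A^+\delta A=0$ and $\delta B=0$, the right-hand sides of \eqref{eq:bound1} and \eqref{eq:bound2} vanish. However, $X_1$ is a multiple of $e_1$, and the vectors $\wt Ae_1=(\varepsilon,0)^T$ and $\wt Be_1=(2,1)^T$ are linearly independent. So $e_1$ is not an eigenvector of the perturbed pair, and $\sin\Theta\ne0$. This refutes both assertions of \cite[Theorem~3.1]{BLMT} as printed.
\end{example}

\begin{example}[(B2) cannot be dropped]
Let
\[
A=\wt A=I,\qquad B=\diag(1,0),\qquad \wt B=\begin{bmatrix}1&\varepsilon\\ \varepsilon&0\end{bmatrix}.
\]
The eigenvalues are $1$ and $\infty$ before the perturbation, and approximately $1$ and $-\varepsilon^{-2}$ after it. Here $\delta A=0$ and $\phi_2^{\max}=0$ by \eqref{eq:phi-b}, so both right-hand sides vanish. But $X_1$ is a multiple of $e_1$, which is not an eigenvector of $\wt B$. No choice of generalized inverses could repair this example, so the constant at $\infty$ has to change.
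\end{example}

\begin{example}[(B3) cannot be dropped]
Let
\[
A=\wt A=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad B=\diag(1,\varepsilon),\qquad \wt B=\diag(1,0).
\]
The eigenvalues are approximately $1$ and $\varepsilon^{-1}$ before the perturbation, and $1$ and $\infty$ after it. Since $\delta A=0$ and $\wt B^+\delta B=0$, the right-hand side of \eqref{eq:bound2} vanishes. But $\wt X_1$ is a multiple of $x=(1,-1)^T$, and $Ax=(1,0)^T$ and $Bx=(1,-\varepsilon)^T$ are linearly independent. Hence $\sin\Theta\ne0$.
\end{example}

\section{Conclusions}\label{sec:concl}

Under (A1)--(A4) and (B1)--(B3), the eigenspace bounds of \cite{BLMT} follow, with their original constants, from the identity \eqref{eq:key} and two finite geometric series. This covers all pairs with $A$, $B$ and $\wt B$ nonsingular, and it yields the eigenspace bound for QEPs with nonsingular $M$ and $K$. Without (B1)--(B3) the printed bounds can fail. The same identity then gives Theorem~\ref{thm:general}, which holds under the original assumptions alone.

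\end{document}
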